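# A Short Proof of Sample Complexity Bounds for Probabilistic Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-loss of a probabilistic grammar is a weighted sum of rule counts. We use this fact to reprove the sample complexity theorem of Cohen and Smith from a single scalar tail bound, which we prove in full. The argument keeps the stated constants and needs no truncation, symmetrization, covering numbers or pseudo dimension. Adding a grid on the parameters gives their unsupervised theorem as well, with its restriction on ambiguity removed.

## 1 Introduction

Probabilistic grammars assign probabilities to trees and sequences, and their parameters are usually fitted by minimizing the log-loss on a sample. A basic question is how large the sample must be for this empirical loss to track the expected loss at all parameter values at once. Cohen and Smith [3] answered it for rule probabilities bounded below by an inverse power of the sample size, and for data in which long derivations are exponentially rare. Their main result is the supervised bound [3, Theorem 5.3], and its unsupervised counterpart is [3, Theorem 5.7].

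Their proof truncates the loss, applies Pollard's uniform convergence inequality [8], and bounds the resulting covering numbers through the pseudo dimension [7, 8]. The unsupervised case also needs a version of Dasgupta's hidden variable rule [5]. The framework is developed further in [4]. We know of no proof of these theorems by another route.

We observe that the supervised problem involves only finitely many random quantities: once the average count of every rule is accurate, so is every weighted sum of those averages. The tools we use are not new. Bounding the error in log-loss by the errors in feature averages is the method of Dudík, Phillips and Schapire [6] for maximum entropy models. Our tail bound is the classical Bernstein–Chernoff calculation [2, Chapter 2]. Our unsupervised proof is a standard grid argument with a random Lipschitz constant, as in Shapiro and Xu [9], and Abe and Warmuth [1] discretized the parameters of probabilistic automata for a similar purpose. Our contribution is to show that these elementary steps give both theorems in full. The proofs below invoke none of the cited results.

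We fix notation and assumptions in §2–§4. Both theorems are proved in §5. In §6 we compare the two approaches and record sharper bounds, and §7 concludes.

## 2 Probabilistic Grammars

Fix a grammar $\boldsymbol G$ with a countable set of derivations $D(\boldsymbol G)$. Each derivation $z$ determines a string $\mathrm{yield}(z)$, and $D_x(\boldsymbol G)$ is the set of derivations with yield $x$. The parameter vector $\boldsymbol\theta$ consists of several multinomials. We call their outcomes *rules* and number them consecutively, $j=1,\dots,N$. If $z$ uses rule $j$ exactly $\psi_j(z)$ times, its probability and its length are

$$h_{\boldsymbol\theta}(z)=\prod_{j=1}^N\theta_j^{\psi_j(z)},\qquad |z|=\sum_{j=1}^N\psi_j(z).$$

The probabilities $h_{\boldsymbol\theta}(z)$ sum to at most 1.

The data come from a distribution $\mathbb P$ on $D(\boldsymbol G)$, which may lie outside the model. We use the following assumptions from [3, §2].

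- **Exponential decay.** There are constants $L$ and $0<r,q<1$ with $\mathbb P(z)\le Lr^{|z|}$ and $\Lambda(k)r^k\le q^k$, where $\Lambda(k)$ counts the derivations of length $k$.
- **Bounded derivation length** (needed only in the unsupervised case). For some $\alpha\ge1$, every derivation $z$ with yield $x$ satisfies $|x|\le|z|\le\alpha|x|$.

The first assumption gives $\mathbb P(|z|=k)\le Lq^k$. Define

$$a=\tfrac12\log\frac1q,\qquad A=\frac{L}{1-\sqrt q},\qquad C=\frac{A+1}{a}.$$

Then

$$\mathbb E\big[e^{a|z|}\big]\le\sum_{k\ge0}Lq^{k/2}=A.\tag{1}$$

We need nothing else about $\mathbb P$.

## 3 The Learning Setting

Let $z_1,\dots,z_n$ be independent draws from $\mathbb P$. For a function $g$ on derivations, write

$$R_{\mathrm{emp},n}(g)=\frac1n\sum_{i=1}^n g(z_i),\qquad R(g)=\mathbb E[g(z)],\qquad \Delta(g)=R_{\mathrm{emp},n}(g)-R(g).$$

The deviation $\Delta(g)$ is linear in $g$. A supervised learner sees the derivations, and an unsupervised learner sees only their yields. Their respective losses are

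$$f_{\boldsymbol\theta}(z)=-\log h_{\boldsymbol\theta}(z),\qquad f'_{\boldsymbol\theta}(x)=-\log\sum_{y\in D_x(\boldsymbol G)}h_{\boldsymbol\theta}(y).$$

We regard $f'_{\boldsymbol\theta}$ as a function of $z$ through $x=\mathrm{yield}(z)$, so the same notation serves both settings.

## 4 Proper Approximations

Fix $p>1$ and let $n\ge3$. Call $\boldsymbol\theta$ *admissible* if $\theta_j\ge n^{-p}$ for every $j$. Let $\mathcal F_n$ and $\mathcal F'_n$ be the sets of losses $f_{\boldsymbol\theta}$ and $f'_{\boldsymbol\theta}$ with $\boldsymbol\theta$ admissible. Cohen and Smith take every multinomial to have two outcomes and clip its probabilities to $[n^{-p},1-n^{-p}]$. In that case these sets are exactly the proper approximations to which their theorems refer [3, §4.1]. Our proofs allow any number of outcomes.

Put

$$\lambda=p\log n,\qquad K_n=pN\log^3n.$$

In terms of the *weights* $w_j=-\log\theta_j$, every admissible $\boldsymbol\theta$ satisfies

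$$f_{\boldsymbol\theta}=\sum_{j=1}^Nw_j\psi_j,\qquad 0\le w_j\le\lambda.\tag{2}$$

## 5 Sample Complexity Results

Both theorems follow from a tail bound for one function at a time.

**Lemma 5.1.** *If $0\le g(z)\le|z|$ for all $z$, and $0<s\le1$, then*

$$\mathbb P\big(|\Delta(g)|>Cs\big)\le2e^{-ns^2}.$$

*Proof.* Let $t=\pm s$. Since $t^m\le s^2$ for $m\ge2$, the exponential series gives $e^{tu}\le1+tu+s^2e^u$ for all $u\ge0$. Take $u=ag(z)$ and use Eq. 1:

$$\mathbb E\big[e^{tag(z)}\big]\le1+taR(g)+s^2A\le e^{taR(g)+s^2A}.$$

By independence, $\mathbb E[e^{nta\Delta(g)}]\le e^{ns^2A}$. For each sign, Markov's inequality now gives

$$\mathbb P\big(\pm\Delta(g)>Cs\big)\le e^{ns^2(A-aC)}=e^{-ns^2}.\qquad\square$$

### 5.1 Supervised Case

**Theorem 5.2.** *Let $M=\max\{2,\exp\sqrt{C/2}\}$. Suppose that $n>M$, $0<\delta<1$, $0<\epsilon\le K_n$ and*

$$n\ge\frac{128K_n^2}{\epsilon^2}\left(2N\log\frac{16eK_n}{\epsilon}+\log\frac{32}{\delta}\right).\tag{3}$$

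*Then*

$$\mathbb P\Big(\sup_{f\in\mathcal F_n}|R_{\mathrm{emp},n}(f)-R(f)|\le2\epsilon\Big)\ge1-\delta.$$

*Proof.* Let $s=\epsilon/K_n\le1$. Even without its factor 128, Eq. 3 gives

$$e^{-ns^2}\le\frac{\delta}{32}\left(\frac{s}{16e}\right)^{2N}.\tag{4}$$

Apply Lemma 5.1 to $\psi_1,\dots,\psi_N$. Outside an event of probability at most $2Ne^{-ns^2}\le\delta$, we have $|\Delta(\psi_j)|\le Cs$ for all $j$. Then, by Eq. 2, every $f_{\boldsymbol\theta}\in\mathcal F_n$ satisfies

$$|\Delta(f_{\boldsymbol\theta})|\le\sum_{j=1}^Nw_j\,|\Delta(\psi_j)|\le N\lambda Cs=\frac{C\epsilon}{\log^2n}\le2\epsilon.\qquad\square$$

This proves [3, Theorem 5.3]. That theorem asserts the same conclusion for $0<\epsilon<1$ and $n$ above an unspecified constant $M$. It assumes Eq. 3 and, for some constant $\beta>0$, the further condition

$$n\ge\frac{\log(4/\delta)+\log(1/\epsilon)}{\beta}.\tag{5}$$

Our range of $\epsilon$ contains theirs because $K_n>1$. We did not use Eq. 5, so any $\beta$ will do. Our $M$ depends only on $L$ and $q$.

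### 5.2 Unsupervised Case

The marginal loss is not linear in the weights. However, the length of a derivation controls both its size and its sensitivity to the weights.

**Utility Lemma 5.3.** *Let $\boldsymbol\theta$ and $\boldsymbol\phi$ be admissible, with weights that differ by at most $\eta$ in each coordinate. If $z$ has yield $x$, then*

$$0\le f'_{\boldsymbol\theta}(x)\le\lambda|z|\qquad\text{and}\qquad|f'_{\boldsymbol\theta}(x)-f'_{\boldsymbol\phi}(x)|\le\alpha\eta|z|.$$

*Proof.* The sum defining $f'_{\boldsymbol\theta}(x)$ is at most 1 and contains the term $h_{\boldsymbol\theta}(z)\ge e^{-\lambda|z|}$. This gives the first claim. Every $y\in D_x(\boldsymbol G)$ has $|y|\le\alpha|x|\le\alpha|z|$, so $h_{\boldsymbol\theta}(y)$ and $h_{\boldsymbol\phi}(y)$ are within a factor $e^{\alpha\eta|z|}$ of each other. The same then holds for their sums over $y$, which gives the second claim. $\square$

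**Theorem 5.4.** *Theorem 5.2 remains true with $\mathcal F'_n$ in place of $\mathcal F_n$ and with $M=\max\{2,\exp\sqrt{2\alpha C}\}$.*

*Proof.* Again let $s=\epsilon/K_n$. Divide $[0,\lambda]^N$ into $\lceil1/s\rceil^N\le(2/s)^N$ cubes of side at most $\lambda s$. For each cube that contains the weights of an admissible parameter vector, fix one such vector $\boldsymbol\phi$ as its representative.

Apply Lemma 5.1 to the length $\ell(z)=|z|$ and to each $f'_{\boldsymbol\phi}/\lambda$, as Utility Lemma 5.3 permits. Outside an event of probability at most $4(2/s)^Ne^{-ns^2}$, all these functions satisfy $|\Delta|\le Cs$. By Eq. 4, this probability is at most $\delta$.

Suppose the event does not occur. Eq. 1 gives $R(\ell)\le A/a\le C$, and hence $R_{\mathrm{emp},n}(\ell)\le2C$. Take any admissible $\boldsymbol\theta$, and let $\boldsymbol\phi$ represent its cube. Utility Lemma 5.3 with $\eta=\lambda s$ gives

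$$|\Delta(f'_{\boldsymbol\theta})|\le|\Delta(f'_{\boldsymbol\phi})|+\alpha\lambda s\big(R_{\mathrm{emp},n}(\ell)+R(\ell)\big)\le4\alpha C\lambda s=\frac{4\alpha C\epsilon}{N\log^2n}\le2\epsilon.\qquad\square$$

This proves [3, Theorem 5.7]. That theorem assumes Eq. 5 with a constant $\beta'$, imposes the "derivational condition" $|D_x(\boldsymbol G)|<d(n)$, and has $16eK_nd(n)$ in place of $16eK_n$ in Eq. 3. Since $d(n)>1$, its hypotheses imply ours.

## 6 Discussion

Table 1 compares the two proofs, including the work done inside the results that [3] cites.

| task | Cohen and Smith [3] | this paper |
|---|---|---|
| concentration | truncation and a remainder estimate, then symmetrization and Hoeffding's inequality via [8] | Lemma 5.1 |
| uniformity, supervised | empirical covering numbers, bounded through the pseudo dimension via [7, 8] | triangle inequality over $N$ counts |
| uniformity, unsupervised | the above, plus a hidden variable rule and the derivational condition | a grid on the weights |

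Table 1: The ingredients of the two proofs.

Avoiding truncation also matters when $\delta$ is very small. Truncation adds $2n^{-\beta\log n}/\epsilon$ to the failure probability [3, Proposition 4.1 and Lemma 5.1]. Making this term at most $\delta/2$ requires Eq. 5 with $\log^2n$ on the left in place of $n$. For example, with $\epsilon=1/2$, $\delta=e^{-\sqrt n}$ and $n$ large, Eqs. 3 and 5 hold, yet the added term exceeds $\delta$. Our proof has no such term, so it covers the whole range stated in [3].

The proofs also give a better dependence on the size of the grammar. The function $|\sum_jw_j\Delta(\psi_j)|$ is convex in $w$, so its maximum over $[0,\lambda]^N$ is attained at a corner. There it equals $\lambda|\Delta(\sum_{j\in S}\psi_j)|$ for some set $S$ of rules. Lemma 5.1 applies to each of these $2^N$ sums. Hence, for every $0<s\le1$,

$$\mathbb P\Big(\sup_{f\in\mathcal F_n}|\Delta(f)|>C\lambda s\Big)\le2^{N+1}e^{-ns^2}.$$

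Likewise, the proof of Theorem 5.4 shows that for every $0<s\le1$,

$$\mathbb P\Big(\sup_{f\in\mathcal F'_n}|\Delta(f)|>4\alpha C\lambda s\Big)\le4(2/s)^Ne^{-ns^2}.$$

Fix $L,q,\alpha,p,\epsilon$ and $\delta$, and take $s$ to be a suitable constant multiple of $1/\lambda$. Up to logarithmic factors, a sample size linear in $N$ then suffices in both settings, whereas Eq. 3 is cubic in $N$.

Finally, Cohen and Smith name the removal of the derivational condition as a goal [3, §6]. Theorem 5.4 removes it under their own assumptions. The number of derivations of a string never enters our bound, because a multiplicative bound on each term of a sum is also a bound on the sum.

## 7 Conclusion

The supervised theorem of Cohen and Smith follows from the concentration of $N$ rule counts and the triangle inequality. The same tail bound, applied on a grid, gives their unsupervised theorem without the derivational condition. In both cases the only property required of the data distribution is a finite exponential moment of the derivation length.
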